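\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\textbf{The Number of Factors Reported by Gibbs Sampling: A Sharp Run-Length Law for Dirichlet Process Factor Models with Gaussian Slabs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian nonparametric factor analysis the number of factors is read off a Gibbs sampler, whereas the available theory concerns the posterior. We study what the sampler reports. Consider $n$ observations in dimension $p$, with $p$ at least of order $n$ and at most polynomial in $n$, unit noise variance, and a fixed dictionary whose columns are zero or are clustered into Gaussian atoms of variance $\tau^2$. Suppose that the leading sample eigenvalues $\ell_1>\dots>\ell_q$ are separated, are of a common order larger than the rest and than $p\log n/n$, and are at most a small multiple of $p$. We prove that the collapsed P\'olya urn sampler, started without factors, acquires its $j$th factor after $(n\tau^2)^{(1+o(1))p/(2\ell_j)}$ sweeps. After $t$ sweeps it therefore keeps the factors with $2\ell_j\log t>p\log(n\tau^2)$, although the posterior keeps all $q$. This is Schwarz's rule with the sample size in the fit term replaced by $2\log t$. No sampler that holds the scores fixed while changing the number of factors escapes from equilibrium in an underfitted model with a smaller exponent. If $p/n\to\infty$ and the noise is Gaussian, such samplers also need $e^{cn}$ steps to delete a factor from equilibrium in the full dictionary. Finally, for entry-wise spike-and-slab atoms, $p\asymp n$, and compactly supported priors on the noise, score and slab variances, the P\'olya urn update needs $\exp\{cp/\max(\ell_1,\log^2n)\}$ steps to add a cluster from within-model equilibrium, for every standardised dataset.
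\end{abstract}

\section{Introduction}
\label{sec:intro}

A factor model explains the dependence among $p$ variables by a few latent scores. With the $n$ observations arranged as the rows of $Y\in\R^{n\times p}$, it reads
\begin{equation}
\label{eq:model}
Y=XF^\top+U,
\end{equation}
where $F\in\R^{p\times M}$ is an overcomplete dictionary of loadings, $X\in\R^{n\times M}$ holds the scores, and the rows of $U$ are independent $\N_p(0,\Psi)$ with $\Psi$ diagonal. A prior that can switch off or merge columns of $F$ turns the number of factors $K$ into a parameter. In practice $K$ is estimated by running a Gibbs sampler that alternates between $X$ and $F$.

\citet{bb2026} place a marginalized Dirichlet process on the columns of $F$, so that redundant columns merge exactly. Their analysis of a breast cancer dataset, with $n=97$ and $p=1213$, has a striking feature. The chain has $K=8$ in every retained draw of a run of $270{,}000$ sweeps, and independent chains find the same eight factors. Yet $K$ becomes $13$ and then $25$ when the slab variance is lowered from $1$ to $0.3$ and $0.1$. They argue from the conditional assignment probabilities that the flat trace reflects posterior concentration. They also single out the sensitivity to the slab, and its hierarchical treatment, as their most important open problem.

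Both points lead to one question: which number does such a sampler return after a given number of sweeps? Theorems about the posterior do not answer it. Nor does a lower bound on the mixing time, which says that a chain can fail without saying what it produces.

In this article we answer the question exactly for a fixed dictionary with Gaussian slabs and known noise, when $p$ is at least of order $n$. Let $\ell_j$ be the sample eigenvalues and $\tau^2$ the slab variance. Under the spectral conditions of Section~\ref{sec:assumptions}, Theorem~\ref{thm:law} shows that the collapsed P\'olya urn sampler, started without factors, satisfies
\begin{equation}
\label{eq:law}
K_t=\#\bigl\{j:\ (2\log t)\,\ell_j>p\log(n\tau^2)\bigr\}
\end{equation}
with probability tending to one, on the time scale of the jumps and away from the jumps themselves. Schwarz's criterion for $p$ additional loadings compares $n\ell_j$ with $p\log n$. The sampler pays the same penalty, but credits the fit with only $2\log t$ observations. Its output is reproducible across chains, constant over long stretches, non-increasing in the slab variance, and in general different from the posterior answer. For a factor with a fixed value of $\ell_j/p$, more data lengthen the wait.

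Three further theorems show that the delay is not peculiar to this algorithm. Each concerns a chain started from the posterior conditioned on a range of values of $K$. Theorem~\ref{thm:universal} shows that no sampler that changes $K$ only while the scores are held fixed has a better exponent. Theorem~\ref{thm:full} shows that, when $p/n\to\infty$, such samplers also fail to descend from the full dictionary. Theorem~\ref{thm:entry} gives a barrier, without a sharp constant and for $p\asymp n$, in the entry-wise model of \citet{bb2026}. It allows compactly supported hyperpriors on all variances, including that of the slab.

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:model} and~\ref{sec:computation} define the model and the samplers. Section~\ref{sec:law} proves \eqref{eq:law}. Sections~\ref{sec:universal}--\ref{sec:entry} prove the three barriers, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:posterior} proves the facts about the posterior with which the samplers are compared.

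\section{Related Work and Distinction from Existing Results}
\label{sec:related}

\subsection{Theory for the Posterior}

\citet{ohnkim2022} and \citet{ohn2024} prove posterior consistency for the number of factors under suitably penalising sparse priors. \citet{bb2026} exclude underfitting for their prior when $\Psi$ is known. \citet{maliu2022} show that independent priors on the loadings can distort the posterior when $p$ is large, and \citet{minka2000} approximates the evidence for the dimension in principal component analysis. These results describe the target distribution and do not describe a chain of finite length.

\subsection{Samplers That Change the Dimension}

It has long been understood that new components drawn from the prior seldom fit the data. This is why \citet{carlin1995} tune their pseudo-priors. The idle scores of Section~\ref{sec:idle} are pseudo-prior draws in their sense, and the qualitative mechanism should be credited to that literature. \citet{zhang2017} describe the same difficulty for nonparametric mixtures in high dimensions. Proposed remedies include split--merge moves \citep{jain2004}, fitted reversible-jump proposals \citep{lopes2004}, and the sampler of \citet{hoff2007}, which integrates out both singular vectors of a new component. We are not aware of a result that identifies the waiting times, or the value of $K$ at a given run length.

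\subsection{Mixing Times}

\citet{tosh2014} prove lower bounds for Gibbs sampling of Gaussian mixtures, and \citet{yang2016} show that posterior concentration does not imply rapid mixing in variable selection. Our Lemma~\ref{lem:flow} is the classical conductance argument \citep{lawler1988}. The use of summable entropy dissipation to control a chain that has not mixed, in Lemma~\ref{lem:scale}, follows \citet{liu2024}. The new element is a two-sided description of the trajectory through every successive birth.

\subsection{Summary of the Results}

Table~\ref{tab:summary} records the scope of the four theorems.

\begin{table}[htbp]
\centering\small
\caption{Scope of the results. The dictionary size $M$ is fixed throughout.}
\label{tab:summary}
\begin{tabular}{lllll}
\hline
Theorem & Spike; variances & Sampler & Start & Conclusion\\
\hline
\ref{thm:law} & column-wise; known & Algorithm 1 & no factors & exact law\\
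\ref{thm:universal} & column-wise; known & score-separated & posterior given $K\le k$ & sharp lower bound\\
\ref{thm:full} & column-wise; known & score-separated & posterior given $K=M$ & lower bound\\
\ref{thm:entry} & entry-wise; unknown & uncollapsed urn & posterior given $K\le k$ & lower bound\\
\hline
\end{tabular}
\end{table}

\section{The Factor Model}
\label{sec:model}

Two base measures occur in \citet{bb2026}. Their model has a spike for each entry, while the weight of a new cluster in their sampler is derived, in their Appendix~A.3, for the column-wise measure
\begin{equation}
\label{eq:base}
G_0=\pi_0\delta_0+(1-\pi_0)\N_p(0,\tau^2I).
\end{equation}
An exact sampler must use one measure throughout, so we treat both. Until Section~\ref{sec:entry} we use \eqref{eq:base}, with $\Psi=I$ and independent standard normal scores.

We write $\|\cdot\|$ for the Frobenius norm, and $B=o(x)$ for a matrix means $\|B\|=o(x)$. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. All bounds are for large $n$.

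\subsection{Structures and Atoms}

A \emph{structure} is a family of $k\ge0$ disjoint non-empty blocks in $\{1,\dots,M\}$. We identify it with its indicator matrix $A\in\{0,1\}^{M\times k}$, and put $K=k$ and $D=A^\top A$. Columns in one block share an atom, and columns in no block are zero. Thus $F=WA^\top$, where the atom matrix $W\in\R^{p\times k}$ has independent $\N(0,\tau^2)$ entries.

We allow any fixed prior $w(A)>0$ on the structures. The Dirichlet process with base measure \eqref{eq:base} induces such a prior, with or without a hyperprior on its concentration. The posterior density is
\begin{equation}
\label{eq:post}
\pi(A,W,X)=\mathcal Z^{-1}w(A)(2\pi\tau^2)^{-pK/2}e^{-H/2},\qquad
H=\|Y-XAW^\top\|^2+\frac{\|W\|^2}{\tau^2}+\|X\|^2 .
\end{equation}
We call $H$ the \emph{energy}. Let $T=XA$ be the merged scores. Integrating out $W$ gives $\pi(A\mid X)\propto w(A)L(XA)$, where
\begin{equation}
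\label{eq:L}
-2\log L(T)=Q(T)+p\log\det(I+\tau^2T^\top T),\qquad
Q(T)=\min_W\Bigl\{\|Y-TW^\top\|^2+\frac{\|W\|^2}{\tau^2}\Bigr\}.
\end{equation}
The minimiser is $\hat W=Y^\top T\Omega^{-1}$, with $\Omega=\tau^{-2}I+T^\top T$.

\subsection{Idle Scores}
\label{sec:idle}

Let the columns of $N$ be an orthonormal basis of $\ker A^\top$, and call $\Xi=XN$ the \emph{idle scores}. Then
\[
X=TD^{-1}A^\top+\Xi N^\top,\qquad \|X\|^2=\|TD^{-1/2}\|^2+\|\Xi\|^2 .
\]
The likelihood does not involve $\Xi$. Hence, given $(A,W,T)$, the idle scores are independent standard normals even under the posterior. A new factor has to be built from them.

\section{Posterior Computation via Gibbs Sampling}
\label{sec:computation}

\subsection{The Collapsed P\'olya Urn Sampler}

Fix a distribution on subsets of $\{1,\dots,M\}$ that includes each column with positive probability.

\medskip\noindent\textbf{Algorithm 1.} Start with $K=0$ and standard normal $X$. Each sweep consists of three steps.
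\begin{enumerate}
\item \emph{Structure.} Draw a subset of columns. Redraw $A$ from $\pi(A\mid X)$, restricted to the structures that agree with the current one on the remaining columns.
\item \emph{Atoms.} Draw $W$ from $\pi(W\mid A,X)$; that is, $W=\hat W+\mathcal G\Omega^{-1/2}$ with $\mathcal G$ standard normal.
\item \emph{Scores.} Draw $X$ from $\pi(X\mid A,W)$.
\end{enumerate}
Subsets of size one give the random-scan form of Algorithm~3 of \citet{neal2000}. The full set gives the exact two-block Gibbs sampler. Write $K_t$ for the number of factors after sweep $t$. The structure step preserves $\pi(A\mid X)$, so its transition probabilities satisfy
\begin{equation}
\label{eq:move}
\Pr(A\to A'\mid X)\le\pi(A'\mid X)/\pi(A\mid X).
\end{equation}

\subsection{Score-Separated Samplers}

Call a sampler \emph{score-separated} if it applies a sequence of $\pi$-invariant kernels, chosen independently of the state, each of which leaves either $X$ or $K$ unchanged. Auxiliary variables, such as labels or the concentration parameter, may be added to the state.

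Since $K$ is a function of $F$, the class contains every Gibbs or Metropolis-within-Gibbs scheme that puts scores and loadings in different blocks. In particular it contains Algorithm~1 and the exact version, under \eqref{eq:base}, of the uncollapsed sampler of \citet{bb2026}. It also allows split--merge moves given $X$, rotations, rescalings, and even independent draws from the posterior given $K$.

\section{The Run-Length Law}
\label{sec:law}

\subsection{Assumptions}
\label{sec:assumptions}

The data are treated as a deterministic sequence of matrices, so probabilities refer to the sampler. Write $Y=\sum_j\sigma_ju_jv_j^\top$ for the singular value decomposition and $Y_{[k]}$ for the sum of its first $k$ terms. Put
\[
\ell_j=\frac{\sigma_j^2}{n},\qquad H_k=\|Y-Y_{[k]}\|^2,\qquad d=p\log(n\tau^2),\qquad h_j=\frac{d}{\ell_j},
\]
and abbreviate $\sigma=\sigma_1$ and $h=h_1$.

\begin{assumption}[Dimensions]
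\label{ass:dim}
$M$ and $w$ are fixed. For constants $c_0>0$ and $b\ge1$, we have $c_0n\le p\le n^b$ and $c_0\le\tau^2\le n^b$.
\end{assumption}

\begin{assumption}[Separated factors]
\label{ass:spec}
$\|Y\|^2=O(np)$ and $n\ell_1/d\to\infty$. For a fixed $q$ with $1\le q<M$, we have $\ell_j/\ell_1\to\theta_j$, where $1=\theta_1>\dots>\theta_q>\theta_{q+1}=0$.
\end{assumption}

These conditions give the relations
\begin{equation}
\label{eq:scales}
d\asymp p\log n,\qquad d=o(\sigma^2),\qquad \sigma^2h=nd,\qquad c\log n\le h=o(n),\qquad \ell_1=d/h\to\infty .
\end{equation}

\begin{remark}[Data from a factor model]
\label{rem:data}
Let $Y=X_0F_0^\top+U$ with $X_0$ and $U$ standard normal. Suppose that $F_0^\top F_0$ has eigenvalues $(1+o(1))\theta_j\ell$, $j\le q$, with $p\log n/n\ll\ell=O(p)$. Since $\|U\|_\op=O_P(\sqrt p)$, Weyl's inequality shows that Assumption~\ref{ass:spec} holds in probability, with $\ell_j\sim\theta_j\ell$. The loadings may be sparse or dense.
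\end{remark}

The posterior has no difficulty with such data.

\begin{proposition}[The posterior number of factors]
\label{prop:post}
Under Assumptions~\ref{ass:dim} and~\ref{ass:spec}, $\pi(K<q)\le e^{-d}$. If also $p\ge2n$ and $\sigma_{q+1}^2\le p+O(\sqrt{np})$, then $\pi(K=q)\to1$.
\end{proposition}

The proof is in Appendix~\ref{app:column}. The condition on $\sigma_{q+1}$ holds for the data of Remark~\ref{rem:data}.

\subsection{Near-Monotonicity of the Energy}

The following lemma shows that a fit, once attained, is not lost.

\begin{lemma}[Energy bound]
\label{lem:energy}
Under Assumptions~\ref{ass:dim} and~\ref{ass:spec}, let $H_*=\min_XH(A_*,W_*,X)=O(np)$. There is a constant $C$ such that:
\begin{enumerate}
\item[(a)] $\pi(H>H_*+Cd\mid A\in\mathcal S)\le e^{-d}$ for every set $\mathcal S$ of structures containing $A_*$;
\item[(b)] if Algorithm~1 enters a score step at $(A_*,W_*)$, then $\Pr(H>H_*+Cd)\le2e^{-d}$ at the end of that sweep and of any given later sweep.
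\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=O(np)$ and $s=1/(np)$. On $\{H>x\}$,
\[
e^{-H/2}\le e^{-(1-s)x/2}\exp\{-s(\|X\|^2+\|W\|^2/\tau^2)/2\}.
\]
Integration over the $O(p)$ coordinates gives
\begin{equation}
\label{eq:tail}
\mathcal Z\,\pi(H>x)\le e^{-x/2+Cd}.
\end{equation}
On a ball of radius $n^{-C}$ around $W_*$ and its minimising $X$ we have $H\le H_*+1$. Hence $\mathcal Z\,\pi(A_*)\ge e^{-H_*/2-Cd}$, which proves (a).

After the score step in (b), $H-H_*$ is $\chi^2_{nM}$. Discard the event, of probability at most $e^{-d}$, that it exceeds $Cd$. Then $\|X\|^2=O(np)$. By \eqref{eq:move}, after the next structure and atom steps the remaining mass has density with respect to $\pi$ at most
\[
\frac{\pi(X\mid A_*,W_*)}{\pi(A_*,X)}=\frac{\pi(W_*\mid A_*,X)}{\pi(A_*,W_*)}\le\mathcal Z e^{H_*/2+Cd}.
\]
Here the numerator is at most $(\det\Omega)^{p/2}\le e^{Cd}$. For the denominator we used
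\[
\int e^{-H/2}\,dX\ge e^{-H_*/2}\det(I+F_*^\top F_*)^{-n/2},\qquad F_*=W_*A_*^\top .
\]
A bound on the density is preserved by $\pi$-invariant kernels, so \eqref{eq:tail} gives (b).
\end{proof}

If $A$ has at least $k$ blocks, then $Y_{[k]}=XAW^\top$ for some $X,W$ with $\|X\|^2+\|W\|^2=O(\sigma)=O(p)$. Part (a) therefore yields
\begin{equation}
\label{eq:eqfit}
\pi(H>H_k+Cd\mid A\in\mathcal S)\le e^{-d}\quad\text{if $\mathcal S$ contains a structure with $K\ge k$.}
\end{equation}

\subsection{Main Result}

\begin{theorem}[Run-length law]
\label{thm:law}
Suppose that Assumptions~\ref{ass:dim} and~\ref{ass:spec} hold and that $\ell_1\le p/(6b+14)$. Run Algorithm~1 and let $t_j=\min\{t:K_t\ge j\}$. Then
\[
\frac{2\ell_j\log t_j}{p\log(n\tau^2)}\longrightarrow1\quad\text{in probability},\qquad j=1,\dots,q .
\]
For every fixed $a>0$, with probability tending to one,
\[
K_t=\#\{j\le q:t_j\le t\}\quad\text{and}\quad X_tF_t^\top=Y_{[K_t]}+o(\sigma_1)\qquad\text{uniformly in }t\le e^{ah}.
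\]
In particular, \eqref{eq:law} holds with probability tending to one for every run length $t$ such that $2\ell_1\log t/d$ has a finite limit outside $\{1/\theta_1,\dots,1/\theta_q\}$.
\end{theorem}

\begin{remark}[Orders of magnitude]
Take $\tau$ fixed and $b=2$. A pervasive factor with $\ell_j=p/40$ is found after $n^{20+o(1)}$ sweeps. If $\ell_1=o(p)$, no polynomial number of sweeps finds a single factor.
\end{remark}

\subsection{Proof of the Run-Length Law}

Steps 1 and 2 prepare an induction on the number of factors, which is carried out in Steps 3 and~4.

\subsubsection{Step 1: The structure step from a fitted state}

Fix a sequence $\epsilon_n\to0$. Call a pair $(A,T)$ with $k\le q$ blocks \emph{fitted} if $T$ has full column rank and
\[
\|T\|^2\le\epsilon_n\sigma^2,\qquad Q(T)\le H_k+\epsilon_n\sigma^2 .
\]
A state with $K=k$ and $H\le H_k+o(\sigma^2)$ is almost surely fitted, for a suitable $\epsilon_n$. Let $P_+$ project onto the span of $T$ and $u_1,\dots,u_q$. Call $\Xi$ \emph{regular} if
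\[
\|P_+\Xi\|^2\le C_1h,\qquad
\|\Xi^\top\Xi-nI\|\le C_1\sqrt{nh},\qquad
\|(Y-Y_{[q]})^\top\Xi\|^2\le C_1(np+\sigma_{q+1}^2h).
\]
The last bound is $o(nd)$. We may assume $a>1/\theta_q$. By Gaussian concentration, $C_1$ can be chosen so that, given $(A,T)$, regularity fails with probability at most $e^{-2ah}$.

For another structure $A'$ with $k'$ blocks, put $\mathcal E=\spn A'\cap\ker A^\top$. Let $\xi$ be the product of $X$ with an orthonormal basis of $\mathcal E$. These are the idle scores that $A'$ brings into use. Define
\[
g(A')=\sum_{j=k+1}^q\ell_j\|\xi^\top u_j\|^2,\qquad
\Gamma(A')=2\log\frac{L(XA')}{L(T)} .
\]

\begin{lemma}[Conditional Bayes factors]
\label{lem:bf}
Under Assumptions~\ref{ass:dim} and~\ref{ass:spec}, the following hold uniformly over fitted $(A,T)$ and regular $\Xi$.
\begin{enumerate}
\item[(a)] If $\Gamma(A')\ge-d$, then $k'\ge k$, $\dim\mathcal E=k'-k$, and
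\[
\Gamma(A')\le g(A')-(k'-k)d+o(d).
\]
Moreover, the minimiser $W'$ in $Q(XA')$ satisfies $XA'W'^\top=Y_{[k]}+o(\sigma)$ and $W'/\tau=o(\sigma)$.
\item[(b)] Let $A'$ arise from $A$ by giving its own block to a column that is not already a singleton block. If $\|\hat W\|^2/\tau^2\le p\sqrt{\log n}$, then $\Gamma(A')\ge g(A')-d-o(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$, $P_X$ and $P_k$ project onto the spans of $T$, of $X$, and of $u_1,\dots,u_k$. For $k\ge1$,
\begin{equation}
\label{eq:gap}
\tfrac12(\sigma_k^2-\sigma_{k+1}^2)\|P-P_k\|^2\le\|Y-PY\|^2-H_k\le Q(T)-H_k=o(\sigma^2).
\end{equation}
Hence $PY=Y_{[k]}+o(\sigma)$, which is trivially true for $k=0$. Let $B=Y_{[k]}+o(\sigma)$ be any matrix with columns in $\spn T$. The columns of $B-Y_{[k]}$ lie in the range of $P_+$, so regularity and $\sigma^2h=nd$ give
\begin{equation}
\label{eq:Z}
(Y-B)^\top\Xi=Z+o(\sqrt{nd}),\qquad Z:=(Y_{[q]}-Y_{[k]})^\top\Xi=O(\sqrt{nd}).
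\end{equation}
The Gram matrix of $(I-P)\Xi$ is $n(I+o(1))$. Taking $B=PY$ in \eqref{eq:Z}, we obtain $P_XY=PY+O(\sqrt d)$ and $\|Y-P_XY\|^2\ge H_k-O(d)$.

\emph{The fit of a competing structure.} If $\Gamma(A')\ge-d$, then \eqref{eq:L} gives $Q(XA')\le Q(T)+O(d)$. With $B'=XA'W'^\top$,
\[
Q(XA')=\|Y-P_XY\|^2+\|P_XY-B'\|^2+\|W'\|^2/\tau^2 .
\]
So the last two terms are $o(\sigma^2)$, which is the final claim of (a). Decompose
\begin{equation}
\label{eq:decomp}
W'A'^\top=\bar WA^\top+\Delta N^\top,\qquad B'=B+\Xi\Delta^\top,\qquad B=T\bar W^\top .
\end{equation}
Applying $I-P$ to $B'$ shows that $\sqrt n\,\Delta=o(\sigma)$. Thus $B=Y_{[k]}+o(\sigma)$, and $B$ has rank $k$. Since $\bar W=W'A'^\top AD^{-1}$, the matrix $A^\top A'$ has rank $k$. It follows that $k'\ge k$ and $\dim\mathcal E=k'-k$.

Splitting $\spn A'$ into $\mathcal E$ and its orthogonal complement, we find an invertible $S$, depending only on $A$ and $A'$, such that
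\[
A'S=[A+NS_1,\ NS_2],\qquad S_2^\top S_2=I,\qquad S_1^\top S_2=0 .
\]
Then $\xi=\Xi S_2$, and $\Delta=\bar WS_1^\top+\delta S_2^\top$ for some $\delta$, the two terms being orthogonal.

\emph{The quadratic term.} A non-zero $k\times k$ minor of $A^\top A'$ matches the blocks of $A$ with distinct blocks of $A'$ that meet them. Read the first identity in \eqref{eq:decomp} at one common column of each matched pair. This gives $\|\bar W\|\le\|W'\|+\|\Delta\|$. As $\bar W/\tau^2=o(\sigma)$ and $\sigma=o(\sqrt{nd})$, we deduce
\[
\|W'\|^2/\tau^2\ge\|\bar W\|^2/\tau^2-o(\sqrt{nd})\|\Delta\| .
\]
The columns of $\bar W$ span the row space of $B$, which is within angle $o(1)$ of $\spn(v_1,\dots,v_k)$. The columns of $Z$ are orthogonal to the latter space. Hence $\langle Z,\bar WS_1^\top\rangle=o(\sqrt{nd})\|\Delta\|$. Expand $\|Y-B-\Xi\Delta^\top\|^2$, and use \eqref{eq:Z} together with $\|Y-B\|^2+\|\bar W\|^2/\tau^2\ge Q(T)$. The result is
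\begin{align*}
Q(T)-Q(XA')&\le\{2\|ZS_2\|+o(\sqrt{nd})\}\|\Delta\|-(1-o(1))\,n\|\Delta\|^2\\
&\le\|ZS_2\|^2/n+o(d)=g(A')+o(d).
\end{align*}

\emph{The determinant.} The spans of $T$ and $\Xi$ are asymptotically orthogonal, because $h=o(n)$. Therefore
\[
\|Tx+\Xi(S_1x+S_2y)\|^2\ge\tfrac12\|Tx\|^2+\tfrac n2\|y\|^2\qquad\text{for all }x,y .
\]
There are only finitely many matrices $S$, so
\[
\det(I+\tau^2A'^\top X^\top XA')\ge c\,(n\tau^2)^{k'-k}\det(I+\tau^2T^\top T).
\]
Since $p=o(d)$, this proves (a).

\emph{Proof of (b).} Here $\spn A'=\spn A\oplus\R v$ for a unit vector $v\in\ker A^\top$, and $\xi=Xv$. Part (a) with $A'=A$ shows that \eqref{eq:Z} applies to $B=T\hat W^\top$. Use the trial loadings $\hat WA^\top+\delta v^\top$ with $\delta=(Y-B)^\top\xi/\|\xi\|^2$. They lower the residual sum of squares by $g(A')+o(d)$. Their atoms have squared norm at most $M\|\hat W\|^2+\|\delta\|^2=o(\tau^2d)$. By Fischer's inequality the determinant grows by a factor of at most $C(1+\tau^2\|\xi\|^2)\le Cn\tau^2$.
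\end{proof}

\subsubsection{Step 2: The size of the atoms}

Splitting a block duplicates its atom, and the copy pays its own prior cost. This is why Lemma~\ref{lem:bf}(b) needs a bound on $\hat W$. We obtain that bound without assuming that the chain has mixed.

\begin{lemma}[Atoms are usually small]
\label{lem:scale}
Under Assumptions~\ref{ass:dim} and~\ref{ass:spec}, let $t^*\ge n^{3b+6}$. The proportion of sweeps $t\le t^*$ of Algorithm~1 that end with $\|\hat W\|^2/\tau^2>p\sqrt{\log n}$ tends to zero in probability.
\end{lemma}

\begin{proof}
Let $\nu_t$ and $\nu_t'$ be the laws of the state just before and just after the score step of sweep $t$, with expectations $\E_t$ and $\E_t'$. Put $R=Y-TW^\top$. The initial law is $\pi(\cdot\mid K=0)$, and $\pi(K=0)\ge e^{-Cnp}$. All later laws are bounded by $\pi/\pi(K=0)$, whose density with respect to the prior is at most $e^{Cnp-\|R\|^2/2}$. Under each of them $\E e^{H/4}\le e^{Cnp}$, and so $\E H^m=O((np)^m)$ for fixed $m$.

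Put $\kappa_t=\KL(\nu_t\|\nu_t')$. The chain rule gives $\kappa_t=\KL(\nu_t\|\pi)-\KL(\nu_t'\|\pi)$, and the other steps do not increase the divergence from $\pi$. Hence $\sum_t\kappa_t\le Cnp$.

Let $V=\langle R,TW^\top WDW^\top\rangle$ and $y=\|W\|^2/\tau^2$. Under $\nu_t$, the atoms follow their full conditional. Gaussian integration by parts along the vector field $W\mapsto WDW^\top W$, whose divergence is at most $Cp\|W\|^2$, gives
\[
\E_tV\ge\tau^{-2}\E_t\tr(W^\top WDW^\top W)-Cp\,\E_t\|W\|^2\ge\tau^2\bigl(\E_ty^2/M-Cp\,\E_ty\bigr).
\]
Under $\nu_t'$, the matrix $T$ follows its full conditional. Integration by parts along $T\mapsto TW^\top WD$ gives
\[
\E_t'V=\E_t'\|TW^\top\|^2-n\,\E_t'\tr(W^\top WD)\le Cnp .
\]
Now $|V|\le C\tau^3H^{5/2}$, and the squared Hellinger distance between $\nu_t$ and $\nu_t'$ is at most $\kappa_t$. By Cauchy--Schwarz, $|\E_tV-\E_t'V|\le C\tau^3(np)^{5/2}\kappa_t^{1/2}$. Combining these bounds and averaging,
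\[
\frac1{t^*}\sum_{t\le t^*}\E_ty^2\le Cp^2+\frac{C\tau(np)^3}{\sqrt{t^*}}\le Cp^2 .
\]
Under $\nu_t$, the matrix $\hat W$ is the conditional mean of $W$. By the Jensen and Markov inequalities, the event in the lemma has average $\nu_t$-probability $O(1/\log n)$. By Pinsker's inequality its average $\nu_t'$-probability differs from this by at most $C(np/t^*)^{1/2}=o(1)$.
\end{proof}

\subsubsection{Step 3: The time of the next birth}

We prove by induction on $k=0,\dots,q$ that, with probability tending to one,
\begin{equation}
\label{eq:induction}
K_{t_k}=k,\qquad H\le H_k+o(\sigma^2)\ \text{ at the end of every sweep }t\in[t_k,e^{ah}],
\end{equation}
and that $\log t_k=(1+o(1))h_k/2$ if $k\ge1$. All $o(\cdot)$ terms are deterministic. For $k=0$ we take $t_0=0$, and \eqref{eq:induction} follows from Lemma~\ref{lem:energy}(b), because $e^{ah-d}\to0$.

Assume the claim for $k$. Since $H\ge H_K$ always holds, $K_t\ge k$ throughout $[t_k,e^{ah}]$, and the state is fitted whenever $K_t=k$. At the end of each sweep, $\Xi_t$ is standard normal given $T_t$ and the past. With probability tending to one, $\Xi_t$ is therefore regular for all $t\le e^{ah}$.

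Choose $\eta=\eta_n\to0$ so slowly that the errors in Lemma~\ref{lem:bf} are at most $\eta d/2$, and that $\eta\sqrt h\to\infty$ and $\eta\ell_1\to\infty$. By \eqref{eq:move}, the probability of ever making a move with $\Gamma<-\eta d/2$ is at most $Ce^{ah-\eta d/4}\to0$. By Lemma~\ref{lem:bf}(a), a move from $k$ to $k+m$ blocks then requires
\begin{equation}
\label{eq:need}
g(A')\ge(m-\eta)d .
\end{equation}
If $k=q$, then $g=0$ and no further birth occurs before $e^{ah}$. Suppose from now on that $k<q$.

\emph{No early birth.} Put $\chi_t=\sum_{j\le q}\|\Xi_t^\top u_j\|^2$, so that $g(A')\le\ell_{k+1}\chi_t$. This variable is chi-squared with at most $qM$ degrees of freedom, so $\Pr(\chi_t\ge x)\le Cx^Ce^{-x/2}$ for $x\ge1$. A birth requires $\chi_t\ge(1-\eta)h_{k+1}$. By a union bound, $t_{k+1}\ge\exp\{(1-2\eta)h_{k+1}/2\}$ with probability tending to one.

\emph{No late birth.} Put $t^*=\lceil\exp\{(1+4\eta)h_{k+1}/2\}\rceil$. Call a sweep \emph{eligible} if it ends in a fitted pair with $k$ blocks and $\|\hat W\|^2/\tau^2\le p\sqrt{\log n}$. Eligibility does not depend on $\Xi_t$.

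After an eligible sweep, fix $A'$ as in Lemma~\ref{lem:bf}(b), which is possible since $k<M$. With conditional probability at least $\exp\{-(1+3\eta)h_{k+1}/2\}$, the matrix $\Xi_t$ is regular and $(\xi^\top u_{k+1})^2\ge(1+2\eta)h_{k+1}$. In that case $\Gamma(A')\ge3\eta d/2$, while every structure with at most $k$ blocks has $\Gamma\le\eta d/2$. If the relevant column is selected, which has probability at least $c$, then $K$ increases with probability $1-o(1)$. So the probability of $t^*/2$ eligible sweeps without a birth is at most $\exp(-ce^{\eta h/2})\to0$.

The bound on $\ell_1$ gives $t^*\ge e^{h/2}\ge(c_0n)^{3b+7}$, so Lemma~\ref{lem:scale} applies. Also $t_k=o(t^*)$. Apart from an event of vanishing probability, the absence of a birth would therefore leave at least $t^*/2$ eligible sweeps. Hence $t_{k+1}\le t^*$ with probability tending to one.

\subsubsection{Step 4: One score step captures the new factor}

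With probability tending to one, $\chi_t\le(1+5\eta)h_{k+1}$ for all $t\le t^*$. Let $A\to A'$ be the move made in sweep $t_{k+1}$. Then \eqref{eq:need} forces $m=1$, so $\xi$ is a vector, and
\[
\sum_{j=k+1}^q\ell_j(\xi^\top u_j)^2\ge(1-\eta)\ell_{k+1}h_{k+1},\qquad
\sum_{j=1}^q(\xi^\top u_j)^2\le(1+5\eta)h_{k+1}.
\]
Since $\theta_{k+2}<\theta_{k+1}$, we get $(\xi^\top u_{k+1})^2\sim h_{k+1}$, and $(\xi^\top u_j)^2=o(h)$ for the other $j\le q$. With $s=\sigma_{k+1}\xi^\top u_{k+1}$, regularity now gives
\[
s^2\sim nd,\qquad Y^\top\xi=s\,v_{k+1}+o(|s|).
\]

Let $T'=XA'$, with corresponding matrix $\Omega'$, and let $W$ be the outcome of the atom step. With probability tending to one $\|\mathcal G\|^2=O(p)$. Lemma~\ref{lem:bf}(a) then gives $T'W^\top=Y_{[k]}+o(\sigma)$ and $W/\tau=o(\sigma)$. Write $\xi=T'z$ with $z=O(1)$, and multiply the identity $W\Omega'=Y^\top T'+\mathcal G\Omega'^{1/2}$ by $z$. Since $z^\top\Omega'z=O(n)$,
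\[
WA'^\top X^\top\xi=Y^\top\xi+O(\sqrt{np})-Wz/\tau^2=s\,v_{k+1}+o(|s|).
\]
Moreover $\|X^\top\xi\|\le C\|T\|\sqrt h+Cn=o(|s|)$. Thus $x=X^\top\xi/s$ satisfies $x=o(1)$ and $WA'^\top x=v_{k+1}+o(1)$.

The trial scores $\tilde X=X+\sigma_{k+1}u_{k+1}x^\top$ therefore satisfy
\[
\tilde X=o(\sigma),\qquad \tilde XA'W^\top=Y_{[k+1]}+o(\sigma).
\]
The last error has bounded rank and $\|Y-Y_{[k+1]}\|_\op\le\sigma$. Hence $H(A',W,\tilde X)\le H_{k+1}+o(\sigma^2)$. Lemma~\ref{lem:energy}(b), applied at this stopping time, proves \eqref{eq:induction} for $k+1$.

This completes the induction and gives the claims about $t_j$ and $K_t$. The claim about $X_tF_t^\top$ follows from \eqref{eq:induction}, \eqref{eq:gap} and the identity $\|Y-XF^\top\|^2=\|Y-PY\|^2+\|PY-XF^\top\|^2$. Theorem~\ref{thm:law} is proved. \qed

\section{Optimality of the Exponent among Score-Separated Samplers}
\label{sec:universal}

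One might hope to shorten the wait by better moves on the partition, or by better mixing within a model. Neither can improve the exponent.

\begin{lemma}[Flow bound]
\label{lem:flow}
Let a score-separated sampler start from $\pi(\cdot\mid K\in\mathcal K)$. The probability that $K$ leaves $\mathcal K$ within $t$ kernel applications is at most
\[
t\;\E_\pi\Bigl[\min\Bigl\{1,\frac{\pi(K\notin\mathcal K\mid X)}{\pi(K\in\mathcal K\mid X)}\Bigr\}\Bigm|K\in\mathcal K\Bigr].
\]
\end{lemma}

\begin{proof}
At all times the law of the state is bounded by $\pi/\pi(K\in\mathcal K)$. Only a kernel that fixes $X$ can cause an exit. Under $\pi$ and given $X$, the states before and after such a kernel both have law $\pi(\cdot\mid X)$. So an exit has conditional probability at most $\min\{\pi(K\in\mathcal K\mid X),\pi(K\notin\mathcal K\mid X)\}$. Integrate over $X$ and sum over the kernels.
\end{proof}

\begin{theorem}[Birth barrier]
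\label{thm:universal}
Under Assumptions~\ref{ass:dim} and~\ref{ass:spec}, let $0\le k<q$. Uniformly over score-separated samplers started from $\pi(\cdot\mid K\le k)$,
\[
\Pr(K>k\text{ within }t\text{ kernel applications})\le t\exp\Bigl\{-(1-o(1))\frac{p\log(n\tau^2)}{2\ell_{k+1}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:eqfit}, outside an event of probability $e^{-d}+e^{-2ah}$ a draw from $\pi(\cdot\mid K\le k)$ has $k$ blocks, is fitted, and has regular idle scores. Choose $\eta$ and define $\chi$ as in Step~3. If also $\chi\le(1-\eta)h_{k+1}$, then Lemma~\ref{lem:bf}(a) gives $\Gamma(A')\le-\eta d/2$ for every $A'$ with more than $k$ blocks. The ratio in Lemma~\ref{lem:flow} is then at most $Ce^{-\eta d/4}$. The remaining event has probability at most $Ch^C\exp\{-(1-\eta)h_{k+1}/2\}$, and this bound dominates the other terms.
\end{proof}

\begin{remark}[Convergence diagnostics]
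Sections~6.9 and~6.10 of \citet{bb2026} check that new clusters have negligible conditional probability and that independent chains agree. Neither check can establish posterior concentration. By Theorem~\ref{thm:universal} with $t=1$, the conditional probability of a birth is negligible at a typical state with $k<q$ factors, although these states have posterior mass at most $e^{-d}$. By Theorem~\ref{thm:law}, independent runs of Algorithm~1 can agree on both $K$ and the fitted signal while omitting factors.
\end{remark}

\section{The Overfitted Start}
\label{sec:full}

The obvious way to avoid births is to start with $K=M$ and let the sampler prune. When $p$ is much larger than $n$, pruning also meets a barrier.

\begin{assumption}[Noise edge]
\label{ass:edge}
$\rho:=\sqrt{n/p}\to0$. Moreover, $\sigma_j^2/p=1+(2+o(1))\rho$ for $q<j\le M+1$, and $\sigma_n^2/p\ge1-O(\rho)$.
\end{assumption}

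This holds in probability for the data of Remark~\ref{rem:data} when $p/n\to\infty$. Indeed, $\sigma_{q+1}\le\|U\|_\op$, and $YY^\top\succeq U(I-P_0)U^\top$, where $P_0$ projects onto $\spn F_0$. The singular values of a standard normal $n\times p$ matrix $U$ lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ \citep{davidson2001}. The empirical spectral distribution of $(UU^\top-pI)/\sqrt{np}$ converges to the semicircle law on $[-2,2]$ \citep{bai1988}.

\begin{theorem}[Deletion barrier]
\label{thm:full}
Under Assumptions~\ref{ass:dim}, \ref{ass:spec} and~\ref{ass:edge}, there is $c>0$ such that every score-separated sampler started from $\pi(\cdot\mid K=M)$ satisfies
\[
\Pr(K<M\text{ within }t\text{ kernel applications})\le te^{-cn},
\]
although $\pi(K=q)\to1$.
\end{theorem}

We use a spectral form of \eqref{eq:L}. Let $\mathsf S=YY^\top/p$ and
\[
J(m,\gamma)=\frac{m\gamma}{1+\gamma}-\log(1+\gamma).
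\]
Let $V=\tau T$ have squared singular values $\gamma_1\ge\gamma_2\ge\cdots$ and left singular vectors $e_i$. Put $m_i=e_i^\top\mathsf Se_i$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathsf S$ compressed to $\spn V$. Then $\mu_i\le\sigma_i^2/p\le Cn$ by interlacing. By von Neumann's trace inequality,
\begin{equation}
\label{eq:spectral}
2\log L(T)+\|Y\|^2=p\sum_iJ(m_i,\gamma_i)\le p\sum_iJ(\mu_i,\gamma_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The last assertion is Proposition~\ref{prop:post}. Given $K=M$ we have $A=I$, and $V=\tau X$ has density proportional to $e^{\Phi/2}$, where $\Phi=2\log L(X)-\|X\|^2$. Put
\[
\phi(m,\gamma)=pJ(m,\gamma)+(n-M)\log\gamma-\gamma/\tau^2 .
\]
Differentiation shows that the maximisers of $\phi(m,\cdot)$ lie in $[cn/p,Cn]$ when $0\le m\le Cn$.

\emph{Step 1: Typical scores are nearly optimal.} Call $V$ \emph{$\eta$-optimal} if:
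\begin{enumerate}
\item[(i)] $\mu_q\ge\sigma_q^2/(2p)$;
\item[(ii)] no matrix with the same span increases $\Phi+(n-M)\log\det V^\top V$ by more than $\eta n$;
\item[(iii)] no perturbation of norm at most one, with columns in $\spn(u_1,\dots,u_{M+1})$, increases $\Phi$ by more than $\eta n$.
\end{enumerate}
For fixed $\eta>0$, this fails with probability at most $n^Ce^{-\eta n/2}$. Indeed, \eqref{eq:eqfit} gives $\|V\|\le n^C$ and $p\sum_i\mu_i\ge\sum_{j\le q}\sigma_j^2-O(d)$, except with probability $e^{-d}$. With interlacing, this implies (i).

For (ii), condition on $\spn V$. The coordinates of $V$ in an orthonormal basis then have log density equal to half the function in (ii), up to a constant. For (iii), condition on the component of $V$ orthogonal to $u_1,\dots,u_{M+1}$. In both cases the remaining variable has fixed dimension, and the relevant part of the bad set lies in a ball of radius $n^C$. The best competing value of the log density is attained, up to an error of one, throughout a ball of radius $n^{-C}$. Comparing the masses of the two sets gives the stated bound.

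We now show that every sequence of $o(1)$-optimal matrices satisfies
\begin{equation}
\label{eq:nodeath}
\limsup_n\ \frac2n\log\frac{L(XA')}{L(X)}\le-\frac34\qquad\text{for all $A'$ with fewer than $M$ blocks.}
\end{equation}
It follows that, for some fixed $\eta$ and all large $n$, $\eta$-optimality implies $L(XA')/L(X)\le e^{-n/4}$. Lemma~\ref{lem:flow} then completes the proof. In proving \eqref{eq:nodeath} we may pass to subsequences.

\emph{Step 2: The singular values.} By (ii), the inequality in \eqref{eq:spectral} is an equality up to $o(n)$, and each $\gamma_i$ maximises both $\phi(\mu_i,\cdot)$ and $\phi(m_i,\cdot)$ up to $o(n)$.

Let $i\le q$, so that $\mu_i\to\infty$, and write $1+\gamma_i=\mu_ix$. Comparison with $x=1$ gives
\[
p\max_\gamma J(\mu_i,\gamma)-pJ(\mu_i,\gamma_i)=p\,(x^{-1}+\log x-1)\le Cn|\log x|+o(n).
\]
Since $n/p\to0$, this forces $x\to1$. The left side is therefore $o(n)$.

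Let $i>q$. Along a subsequence, $(\mu_i-1)/\rho\to\varepsilon_i\le2$. Locally uniformly,
\[
\frac pn\,J(1+\rho\varepsilon,\rho\beta)\to\varepsilon\beta-\frac{\beta^2}2 .
\]
Large values of $\beta$ are excluded, here and below, by the inequality $\log(1+\gamma)-\gamma/(1+\gamma)\ge c\min\{\gamma^2,\log(1+\gamma)\}$. So $\gamma_i/\rho$ converges to the maximiser $\beta_i$ of $\varepsilon_i\beta-\beta^2/2+\log\beta$. Thus
\begin{equation}
\label{eq:beta}
\varepsilon_i=\beta_i-1/\beta_i,\qquad \beta_i\le1+\sqrt2 .
\end{equation}

Next, $m_M=1+O(\rho)$. The lower bound comes from Assumption~\ref{ass:edge}, and the upper bound holds because doubling $\gamma_M$ raises $\phi(m_M,\cdot)$ by at most $o(n)$. Choose a unit vector $u\in\spn(u_1,\dots,u_{M+1})$ orthogonal to $V$, and fix $s>0$. In the singular value decomposition of $V$, replace $\sqrt{\gamma_M}e_M$ by $\sqrt{\gamma_M}e_M\pm\sqrt{s\rho}\,u$, with the sign chosen so that $\pm e_M^\top\mathsf Su\ge0$. This raises $\gamma_M$ by $s\rho$, and raises $\gamma_M(m_M-1)$ by at least $(2-o(1))s\rho^2$. Hence $\Phi$ increases by at least $n\{(2-\beta_M)s-s^2/2-o(1)\}$. By (iii), $\beta_M\ge2$.

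\emph{Step 3: The cost of deletion.} Let $A'$ have $M-r$ blocks, with $r\ge1$. Since $A'^\top A'\succeq I$, the squared singular values of $VA'$ satisfy $\gamma_i'\ge\gamma_{i+r}$. As $\spn(VA')\subseteq\spn V$, \eqref{eq:spectral} gives
\[
2\log L(XA')+\|Y\|^2\le p\sum_{i\le M-r}J(\mu_i,\gamma_i').
\]
We compare this with $p\sum_{i\le M}J(\mu_i,\gamma_i)$, in units of $n$.

The retained terms with $i\le q$ gain $o(1)$, by Step~2. For $q<i\le M-r$, the concave function $\varepsilon_i\beta-\beta^2/2$ has slope $-1/\beta_i\in[-1/2,0)$ at $\beta_i$. The $i$th term therefore gains at most $(\beta_i-\beta_{i+r})/2+o(1)$. These gains telescope to at most $r(\sqrt2-1)/2+o(1)$.

Each of the $r$ omitted terms tends to infinity if $i\le q$, and to $\beta_i^2/2-1\ge1$ if $i>q$, by \eqref{eq:beta}. Since $1-(\sqrt2-1)/2>3/4$, \eqref{eq:nodeath} follows.
\end{proof}

\section{Entry-Wise Sparsity and Unknown Variances}
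\label{sec:entry}

We now turn to the model as specified by \citet{bb2026}. The columns are partitioned by a P\'olya urn with concentration $\alpha$. The entries of each atom are independent with law $G=\pi_0\delta_0+(1-\pi_0)\N(0,\tau^2)$. The scores in column $i$ have variance $\lambda_i$, and $\Psi$ has diagonal entries $\psi_r$. In this section $K$ is the number of clusters, which bounds the number of factors. We write $y_r$ for the columns of $Y$ and $\Pi(\cdot\mid Y)$ for the posterior.

\begin{assumption}[Entry-wise model]
\label{ass:entry}
$M$ is fixed, $c_0n\le p\le n/c_0$, and $\|y_r\|^2\le n/c_0$ for all $r$. The concentration $\alpha$ has a fixed prior with finite mean. Independently of $\alpha$ and the partition, the remaining hyperparameters have any joint prior under which $\lambda_i,\psi_r,\tau^2\in[c_0,1/c_0]$ and $\pi_0\in[c_0,1-c_0]$.
\end{assumption}

\begin{theorem}[Birth barrier in the entry-wise model]
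\label{thm:entry}
Under Assumption~\ref{ass:entry}, consider a sequence of posterior-invariant kernels. Suppose that each one either never increases $K$, or redraws the cluster and loadings of one column from their full conditional. Start from $\Pi(\cdot\mid Y,K\le k)$, where $1\le k<M$. Then, with $\bar\ell=\max(\ell_1,\log^2n)$,
\[
\Pr(K>k\text{ within }t\text{ kernel applications})\le Ct\,e^{-cp/\bar\ell}.
\]
\end{theorem}

This covers the exact entry-wise version of the sampler of \citet{bb2026}, with relabelling used only to summarise the output. No model for the data is assumed. For data with $q$ factors of strength $\ell_j\asymp\sqrt p$, the waiting time is at least $e^{c\sqrt p}$ even when $k<q$. Under the conditions of Appendix~\ref{app:entry}, the posterior nevertheless has $K\ge q$.

\begin{proof}
As in Lemma~\ref{lem:flow}, it suffices to bound the mean probability of a birth under the posterior given any partition. Fix the partition, the variances, $\pi_0$, and a column $i$ in a cluster of size at least two. Let $f\in\R^p$ be the atom of this cluster and $T\in\R^n$ the sum of its scores. Let $X_i$ and $R_r$ denote columns of $X$ and $R=Y-XF^\top$. The probability of a birth is at most $\alpha\prod_rB_r$, where
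\[
B_r=\int\exp\bigl\{(f'-f_r)X_i^\top R_r/\psi_r-s_r(f'-f_r)^2/2\bigr\}\,G(df'),\qquad s_r=\|X_i\|^2/\psi_r .
\]
Given the partition, $\alpha$ is independent of the rest and has bounded mean. Call an event \emph{very likely} if it fails with probability at most $Ce^{-cp/\bar\ell}$. We show that $\sum_r\log B_r\le-cp$ is very likely.

\emph{Step 1: Residuals and scores.} Given $X$, the rows of $F$ are independent, and a zero row has prior mass at least $\pi_0^M$. Hence
\[
\E\bigl[\exp\{(\|R_r\|^2-\|y_r\|^2)/(2\psi_r)\}\mid X\bigr]\le\pi_0^{-M}.
\]
So very likely $\max_r\|R_r\|^2\le Cn$ and $\|R\Psi^{-1/2}\|^2\le\|Y\Psi^{-1/2}\|^2+Cp$. Expanding the second bound and using $\rank(XF^\top)\le M$ gives $\|XF^\top\|\le C(\sigma_1+\sqrt p)$. Thus $\|R\|_\op^2\le Cn\bar\ell$.

The posterior has density at most $e^{Cnp}$ with respect to the prior, so very likely $\|T\|^2\le Cnp$. The map $(T,f)\mapsto(T/2,2f)$ preserves the likelihood and the support of $f$, and has Jacobian at least $2^{-n}$. It multiplies the prior density by at least $\exp(c\|T\|^2-C\|f\|^2)$. By change of variables, this last quantity has posterior mean at most $2^n$. So very likely
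\begin{equation}
\label{eq:Tf}
\|T\|^2\le C(n+\|f\|^2).
\end{equation}

Write $X_i=\beta T+\xi$, where $\beta\in[c,1-c]$ is the share of $\lambda_i$ in the total variance of the cluster. As in Section~\ref{sec:idle}, $\xi\sim\N_n(0,\lambda_i(1-\beta)I)$ is independent of $(T,R)$. Very likely $\|\xi\|^2\asymp n$ and $|T^\top\xi|\le\|T\|\|\xi\|/\log n$. In particular $s_r\ge cn$.

\emph{Step 2: Two uniformly integrable arrays.} Put $z_r=\xi^\top R_r/(\sqrt{\psi_r}\|\xi\|)$. Given $R$, the vector $R^\top\xi/\sqrt n$ is Gaussian, with bounded variances and covariance of operator norm $O(\bar\ell)$. Apply Gaussian concentration to its distance from a large cube. For each $\eta>0$ we obtain a constant $\kappa\ge1$ such that very likely
\begin{equation}
\label{eq:ui}
\sum_rz_r^2\le Cp,\qquad \sum_rz_r^2\,1\{z_r^2>\kappa\}\le\eta p .
\end{equation}

Next put $\omega_r^2=\|T\|^2/\psi_r+\tau^{-2}$ and $\zeta_r=(T^\top R_r/\psi_r-f_r/\tau^2)/\omega_r$. Given $X$ and the other atoms, $\zeta_r=\zeta_r^0-\omega_rf_r$ with $\zeta_r^0$ fixed. The $f_r$ are then independent, with laws proportional to
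\begin{equation}
\label{eq:rowlaw}
e^{-\zeta_r^2/2}\bigl\{\pi_0\delta_0(df_r)+(1-\pi_0)(2\pi\tau^2)^{-1/2}df_r\bigr\}.
\end{equation}
Define $x_r=\zeta_r^2$ if $f_r\ne0$, and $x_r=\{\zeta_r^2-2\log(\tau\omega_r)\}_+$ if $f_r=0$. Given $f_r\ne0$, the variable $\zeta_r$ is standard normal. Also $\Pr(f_r=0)\le C\tau\omega_re^{-(\zeta_r^0)^2/2}$. Hence $\E e^{x_r/4}\le C$. By Chernoff's bound, after enlarging $\kappa$, \eqref{eq:ui} is also very likely with $x_r$ in place of $z_r^2$.

\emph{Step 3: Bounds for one row.} We have $X_i^\top R_r/\psi_r=\sqrt{s_r}\,m_r+\beta f_r/\tau^2$, where
\[
m_r=a_r\zeta_r+a'z_r,\qquad a_r=\frac{\beta\omega_r}{\sqrt{s_r}},\qquad a'=\frac{\|\xi\|}{\|X_i\|},\qquad a_r^2+a'^2\le1+\frac C{\log n}.
\]
If $f_r=0$, complete the square. If $f_r\ne0$, put $\delta=f'-f_r$ and use $\delta\sqrt{s_r}m_r\le m_r^2+s_r\delta^2/4$ and $|\delta f_r|\le\delta^2+f_r^2/4$. This gives
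\begin{equation}
\label{eq:row}
B_r\le\begin{cases}
\pi_0+Cs_r^{-1/2}e^{m_r^2/2},& f_r=0,\\[2pt]
e^{m_r^2-f_r^2/(4\tau^2)}\bigl(e^{-s_rf_r^2/8}+Cs_r^{-1/2}\bigr),& f_r\ne0 .
\end{cases}
\end{equation}
Now $m_r^2\le(1+C/\log n)(\zeta_r^2+z_r^2)$, $\omega_r\le C\sqrt{s_r}$ and $\log(\tau\omega_r)=O(\log n)$. In both cases, therefore,
\begin{equation}
\label{eq:crude}
\log B_r\le C(1+x_r+z_r^2)-f_r^2/(4\tau^2).
\end{equation}
Summing over $r$ proves the claim if $\|f\|^2\ge C_2p$ for a large constant $C_2$.

\emph{Step 4: Atoms of moderate size.} Otherwise \eqref{eq:Tf} gives $\|T\|^2\le Cn$. Then $a'\ge c$, so $a_r\le1-c$, and $2\log(\tau\omega_r)\le\log n+C$. Call row $r$ \emph{ordinary} if $x_r\le\kappa$, $z_r^2\le\kappa$, and either $f_r=0$ or $nf_r^2\ge\log\log n$. An ordinary row has $m_r^2\le(1-c)\log n$ if $f_r=0$, and $m_r=O(1)$ otherwise. By \eqref{eq:row} it has $B_r\le\pi_0+o(1)$.

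Condition on $X$ with $\|T\|^2\le Cn$ and on the other atoms. The event $\{x_r\le\kappa,\ 0<nf_r^2<\log\log n\}$ is empty unless $(\zeta_r^0)^2=O(\log\log n)$. By \eqref{eq:rowlaw}, its probability is at most $n^{-1/2}(\log n)^C$. So very likely it occurs for at most $\eta p/\kappa$ rows. Together with \eqref{eq:ui}, this shows that the sum of $1+x_r+z_r^2$ over the rows that are not ordinary is at most $9\eta p$. By \eqref{eq:crude},
\[
\sum_r\log B_r\le(1-9\eta)\,p\log\{\pi_0+o(1)\}+C\eta p .
\]
The last constant does not depend on $\eta$, so the right side is at most $-cp$ for small fixed $\eta$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection*{Theoretical findings}

Conditioning on the scores replaces the search for a new factor by random guessing. The best of $t$ idle score vectors has squared projection about $2\log t$ on the missing direction, whereas the correct score vector has squared projection about $n$. Theorem~\ref{thm:law} shows that this substitution determines the whole path of $K_t$, and Theorem~\ref{thm:universal} shows that refinements within the score-separated class cannot improve it from equilibrium. In the other direction, superfluous scores shrink and align with the noise, after which they provide conditional evidence for their own factors (Theorem~\ref{thm:full}).

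A stable and reproducible estimate that falls as the slab widens can thus be produced by the algorithm alone. A compactly supported hyperprior on the slab variance does not remove the barrier of Theorem~\ref{thm:entry}.

\subsection*{Limitations}

The exact law is proved for Algorithm~1, with known noise, column-wise spikes, and separated factors of comparable strength. For the uncollapsed sampler of \citet{bb2026} we prove only lower bounds, and only from within-model equilibrium. These bounds extend to initial laws with bounded density relative to that equilibrium. They do not exclude births or deletions during the transient from an arbitrary start.

All results are asymptotic with $M$ fixed. They show that the diagnostics applied to the breast cancer data are inconclusive, but not that eight is the wrong number for those data. We do not address the overfitting conjecture of \citet{bb2026}, which concerns the posterior under a different prior scaling.

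\subsection*{Future work}

A sampler that avoids these barriers must change the scores and the number of factors in the same move, as those of \citet{lopes2004} and \citet{hoff2007} do, or must alter the joint distribution being sampled. The sharp exponent for entry-wise spikes remains open. We expect it to depend on the supports of the atoms as well as on the eigenvalues.

\appendix
\section{The Posterior Number of Factors}
\label{app:posterior}

\subsection{Proof of Proposition~\ref{prop:post}}
\label{app:column}

If $K<q$, then $H\ge H_q+\sigma_q^2$. The first claim follows from \eqref{eq:eqfit} and \eqref{eq:scales}.

For the second, let $A$ have $k\ge q$ blocks, and use the notation of \eqref{eq:spectral}. Under the prior, $\mathcal U=\spn V$ is uniform among $k$-dimensional subspaces. Given $\mathcal U$, the coordinate matrix $B\in\R^{k\times k}$ of $V$ has density
\[
e^{O(n)}(n\tau^2)^{-nk/2}\,|\det B|^{n-k}\exp\{-\|BD^{-1/2}\|^2/(2\tau^2)\},
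\]
by the Wishart normalising constant and Stirling's formula. Define
\[
\Upsilon(\mu)=\max_{\gamma>0}\{pJ(\mu,\gamma)+n\log\gamma\}-n\log(n\tau^2).
\]
Because $p\ge2n$, the maximisers lie in $[cn/p,C(1+\mu)]$, and the same is true with $n-k$ in place of $n$. Hence the prior mean of $L(XA)$ satisfies
\begin{equation}
\label{eq:evidence}
\log\E L(XA)=-\tfrac12\|Y\|^2+\log\E\exp\Bigl\{\tfrac12\sum_{i\le k}\Upsilon(\mu_i(\mathcal U))\Bigr\}+O(n).
\end{equation}
The upper bound follows from \eqref{eq:spectral} by integrating the Gaussian factor. For the lower bound, integrate over a ball of radius $n^{-C}$ around a maximising $B$, where $\|B\|^2=O(n)$.

For $i>q$ we have $\mu_i\le1+O(\sqrt{n/p})$. So $p\max_\gamma J(\mu_i,\gamma)=O(n)$, and $\Upsilon(\mu_i)\le-n\log n+O(n)$.

A uniform $q$-dimensional subspace of $\mathcal U$ is uniform in $\R^n$. The function $\Upsilon$ is $p$-Lipschitz. With conditional probability at least $n^{-C}$, the subspace is therefore close enough to the leading eigenspace in $\mathcal U$ to attain $\sum_{i\le q}\Upsilon(\mu_i(\mathcal U))-1$. By \eqref{eq:evidence}, the posterior odds of a structure with $k>q$ blocks against one with $q$ blocks are at most $e^{O(n)}n^{-n/2}\to0$. \qed

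\subsection{Underfitting in the Entry-Wise Model}
\label{app:entry}

\begin{proposition}
Take the prior and dimensions of Assumption~\ref{ass:entry}, and suppose that the diagonal of $\Psi$ has prior density at least $e^{-Cp}$ on $[c_0,1/c_0]^p$. Let $Y=X_0F_0^\top+U$, where $U$ has independent centred Gaussian entries with column variances in $[c_0,1/c_0]$. Suppose that $X_0$ and $F_0$ are fixed, have $q\le M$ columns, and satisfy $\|X_0\|^2+\|F_0\|^2=O(n)$. If the $q$th singular value $\varsigma$ of $X_0F_0^\top$ satisfies $\varsigma^2/(n\log n)\to\infty$, then $\Pi(K<q\mid Y)\to0$ in probability.
\end{proposition}

\begin{proof}
Use the likelihood given the scores. With probability tending to one, its logarithm is $n^C$-Lipschitz on $\{\|X\|^2+\|F\|^2\le n^2\}$. An $n^{-C}$-neighbourhood of the truth has prior mass $e^{-O(n\log n)}$, so the integrated likelihood ratio is at least $e^{-O(n\log n)}$. The set $\{\|X\|^2+\|F\|^2>n^2\}$ has prior mass at most $e^{-cn^2}$, and is negligible by Fubini's theorem.

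If $K<q$, then $\|XF^\top-X_0F_0^\top\|\ge\varsigma$. The square root of the likelihood ratio then has mean at most $e^{-c\varsigma^2}$. Apply Markov's inequality on an $n^{-C}$-net of the remaining parameters, which has $e^{O(n\log n)}$ points. With probability tending to one, the likelihood ratio is at most $e^{-c\varsigma^2}$ uniformly on that set.
\end{proof}

\end{document}
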